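# THE PRICE OF INDICATOR DATA FOR THE $M/G/\infty$ QUEUE

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $M/G/\infty$ queue is observed only through $n$ idle and $n$ busy periods. We find, up to absolute constants, the minimax risk for estimating the service-time distribution in supremum norm over all queues with load at most $\mu$, for every $n\ge1$ and $\mu\ge1$. With $m=ne^{-\mu}$, it is $\min\{1,(\min\{\mu,\log(2+m)\}/m)^{1/2}\}$. We also find the exact exponential growth rate, in heavy traffic, of the number of cycles needed to distinguish two fixed laws with equal means and finite variances. Detecting every departure of size $\varepsilon$ from an exponential law with the same mean takes $e^{(1-\varepsilon+o(1))\mu}$ cycles.

*Key words and phrases*: Infinite-server queue, busy period, minimax lower bound, heavy traffic, Mecke's formula.

## 1. Introduction

We consider an $M/G/\infty$ queue with input rate $\lambda$, service-time law $G$ with mean $\alpha$, and load $\lambda\alpha$. The data are *indicator data*: the lengths of $n$ idle and $n$ busy periods. Bingham and Pitts (1999) showed that, for a fixed queue satisfying a moment condition, such data determine $G$ uniformly at rate $n^{-1/2}$. They also observed (§8, Note 1) that cycles accumulate slowly unless the load is small. We show that there is a second loss, of the same exponential size, which no estimator avoids: the cycles, once collected, carry very little information. We treat three problems.

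I. *Distinguishing two laws.* Let two fixed laws have the same mean and finite variances, and first differ at $t_*$. As $\lambda\to\infty$, the number of cycles needed to tell them apart is $\exp\{\lambda\int_0^{t_*}(1-G)+o(\lambda)\}$. No moment of order less than two can replace the variance.

II. *Testing exponentiality.* This question motivated Bingham and Pitts. As the load $\mu$ grows, $e^{(1-\varepsilon+o(1))\mu}$ cycles are necessary and sufficient to detect all laws at distance at least $\varepsilon\in(0,1)$ from the exponential law with the same mean.

III. *Estimating $G$.* Over all queues with load at most $\mu$, where $\mu\ge1$, the minimax risk in supremum norm is, within absolute constants,

$$
\mathcal R(n,\mu):=\min\left\{1,\ \sqrt{\frac{\min\{\mu,\log(2+m)\}}{m}}\right\},\qquad m:=ne^{-\mu}. \tag{1.1}
$$

This is our main result. Equivalently, a small error $\varepsilon$ costs of order $e^{\mu}\varepsilon^{-2}\min\{\mu,\log(1/\varepsilon)\}$ cycles.

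The closest earlier work is that of Bingham and Pitts, and of Hall and Park (2004), who estimate the service-time density from busy periods. Both concern a fixed queue as $n\to\infty$. Hall (1985) studied the exponential limit of the busy period in heavy traffic; Problem I asks, quantitatively, how much of $G$ survives this limit. The survey of Asanjarani *et al.* (2021) also stresses the rarity of idle periods. For count data, Goldenshluger (2016, 2018) gives non-asymptotic risk bounds, and in the first of these papers a lower bound for an approximating Gaussian model. We know of no earlier lower bound for indicator data that exhibits the dependence on the load.

Section 2 contains preliminaries, and Section 3 introduces an estimator based on counting pairs of idle periods. Problems I and II are solved in Section 4. The results for Problem III are stated in Section 5 and proved in Section 6. Section 7 has some closing notes.

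## 2. Theoretical preliminaries

Throughout, $G(0)=0$ and $\alpha<\infty$. Write

$$
\bar G=1-G,\qquad H(t)=\int_0^t\bar G(x)\,dx,\qquad G^*=H/\alpha .
$$

The idle periods $Z_i$ are exponential with rate $\lambda$, the busy periods $Y_i$ have law $C$, and all are independent. We may regard them as the successive periods of a queue started empty at time $0$. This queue is empty at time $t\ge0$ with probability

$$
p(t)=e^{-\lambda H(t)}.
$$

Functions on $[0,\infty)$ are extended by zero, $*$ is convolution, $\delta$ is the unit mass at $0$, and a tilde denotes a Laplace or Laplace–Stieltjes transform. Constants implied by $\lesssim$ are absolute. We write $d_{TV}$ for total variation distance, with values in $[0,1]$.

We use the classical formulae (Hall (1988), Theorem 2.2; Bingham and Pitts (1999), Proposition 2.2)

$$
1/\tilde p(s)=s+\lambda-\lambda\tilde C(s)\quad(\operatorname{Re}s>0),\qquad EY_1=(e^{\lambda\alpha}-1)/\lambda. \tag{2.1}
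$$

Conversely, let $p$ be smooth and log-convex, with $p(0)=1$ and $p(\infty)=e^{-\mu}<1$. Then

$$
\lambda=-p'(0),\qquad \bar G=-p'/(\lambda p) \tag{2.2}
$$

define a queue with load $\mu$ and idle probability $p$. For background on such functions see Kingman (1972).

A change of time unit reduces any queue to one with $\lambda=1$. In that case put $k=p\bar G=-p'$ and $u=pG$.

LEMMA 2.1. *Let $\lambda=1$ and $\alpha\le\mu$. Then*

(i) *$p\ge e^{-\mu}$, and $p(v)p(t-v)\le p(t)$ for $0\le v\le t$;*

(ii) *$k$ is non-increasing, $\int k\le1$, $k(t)\le\min(1,1/t)$, and $t\bar G(t)\le\mu$;*

(iii) *$(\delta-k)*(\delta+\bar C)=\delta$, and $Ep(t-Y_1)=u(t)$;*

(iv) *the ends of the busy periods form a renewal process with renewal density $u$.*

PROOF. Parts (i) and (ii) follow from the concavity of $H$ and the bound $H\le\mu$. By (2.1),

$$
1-\tilde k=s\tilde p=\frac1{1+(1-\tilde C)/s},\qquad \frac{\tilde C}{1+s-\tilde C}=\tilde p\,\tilde C=\tilde p-\tilde k=\tilde u .
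$$

These give (iii), by right-continuity, and (iv), since a cycle has transform $\tilde C/(1+s)$. □

## 3. Indicator data: an estimator via Mecke's formula

Take $2r$ cycles, and put $e_0=0$, $b_i=e_{i-1}+Z_i$ and $e_i=b_i+Y_i$. Let $I$ be the indicator of $\bigcup_{i\le r}(e_{i-1},b_i]$, and $J$ that of $\bigcup_i[e_{i-1},b_i]$. Define

$$
N(t)=\sum_jI(e_j-t),\qquad D(t)=\int I(s)J(s+t)\,ds,\qquad S=\sum_{i\le r}Z_i,
$$

$$
\Gamma(t)=\frac{S\,N(t)}{r\,D(t)},
$$

with $\Gamma(t)=0$ if $D(t)=0$. The idea is that, at lag $t$ after an idle instant, busy periods end at rate $\lambda p(t)G(t)$, while the queue is idle with probability $p(t)$. The estimator $\Gamma$ does not depend on the unit of time.

LEMMA 3.1. *Let $\lambda=1$, and compute $N$ and $D$ from the infinite sequence of cycles, with $I$ unchanged. Then*

(i) *$ED(t)=rp(t)$ and $EN(t)=ru(t)$;*

(ii) *$E\{N(t)-G(t)D(t)\}^2\le3rp(t)$;*

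(iii) *$\operatorname{var}D(t)\le rp(t)\,(2+4\int_0^tp)$;*

(iv) *on $[t,t')$, the expected total variation of each of $N$ and $D$ is at most $2rp(t)\{t'-t+G(t'-)-G(t)\}$.*

PROOF. In (i)–(iii) we may take $t>0$. Represent the customers by their arrival and departure epochs $(a,d)$; these form a Poisson process. For $s>0$, $J(s)=1$ when no customer has $a<s<d$. Similarly, $I(s)=1$ when no customer has $a<s\le d$ and fewer than $r$ busy periods began before $s$. Thus both depend only on customers arriving before $s$.

With $f(s)=I(s)J(s+t)$ we have $D=\int f$ and, almost surely, $N=\sum f(d-t)$, the sum being over customers. Regeneration at $s$ gives $ED=p(t)ES=rp(t)$.

Mecke's formula (Last and Penrose (2017), Theorems 4.1 and 4.4) evaluates the mean of a sum over points, or over pairs of distinct points, of a Poisson process: one inserts the points into the process and integrates against the intensity. A customer inserted with departure epoch $s+t$ leaves $f(s)$ unchanged if its service time is at most $t$, and makes it zero otherwise. Hence $EN=\gamma\,ED$, where $\gamma=G(t)$. This proves (i).

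For $s<s'$, consider inserting customers departing at $s+t$ and $s'+t$, with independent service times of law $G$. Let $m_{11},m_{10},m_{01},m_{00}$ be the means of $f(s)f(s')$ when both, the first, the second, or neither is inserted. Then

$$
E(N-\gamma D)^2=EN+2\iint_{s<s'}(m_{11}-\gamma m_{10}-\gamma m_{01}+\gamma^2m_{00})\,ds\,ds'.
$$

Put $v=s'-s$. If $v>t$, the second customer changes nothing with probability $\gamma$, and otherwise makes $I(s')$ zero. So $m_{11}=\gamma m_{10}$ and $m_{01}=\gamma m_{00}$, and the integrand vanishes.

If $v<t$, then $s<s'<s+t<s'+t$. The first customer changes nothing if its service time is at most $t-v$, and otherwise makes $I(s')$ zero. The second changes nothing if its service time is at most $v$, and otherwise makes $J(s+t)$ zero. The integrand is therefore

$$
\{\gamma-G(t-v)\}\{\gamma-G(v)\}m_{00}\le\bar G(v)\,EI(s)\,p(v)p(t-v)p(v)\le EI(s)\,p(t)k(v).
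$$

Integration gives (ii).

For (iii), write $D-p(t)S=\int I(s)\{J(s+t)-p(t)\}\,ds$. The product of the integrands at $s$ and $s+v$ has mean zero if $v>t$. If $v<t$, its mean is

$$
E\{I(s)I(s+v)\}\,p(t-v)\{p(v)-p(t)\}\le EI(s)\,p(v)p(t).
$$

Thus $E(D-p(t)S)^2\le2rp(t)\int_0^tp$. Since $\operatorname{var}S=r$, (iii) follows.

For (iv), let $N^+(t)$ and $N^-(t)$ count the pairs $i\le r$, $j\ge i$ with $e_j-b_i\le t$ and $e_j-e_{i-1}\le t$ respectively. Both are non-decreasing, and $N=N^+-N^-$. By Lemma 2.1(iv) and part (i),

$$
EN^-(t)=r\int_0^tu,\qquad EN^+(t)=ru(t)+r\int_0^tu .
$$

This gives the bound for $N$. As $J$ jumps upwards only at the $e_j$, the function $\int_0^tN-D(t)$ is non-decreasing. Its mean is $r(\int_0^tp-1)$, and the bound for $D$ follows. □

LEMMA 3.2. *Let $\lambda=1$ and $0<\varepsilon\le1$. Let $V\subset[0,r/2]$ be a point $\{t\}$ or an interval $[t,t')$, and suppose that $h:=\sup_{s\in V}\{s-t+G(s)-G(t)\}\le\varepsilon/2$. Then*

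$$
P\Big(\sup_V|\Gamma-G|>\varepsilon\Big)\lesssim\frac{\varepsilon^{-2}+\int_0^tp}{rp(t)}+\frac h\varepsilon .
$$

PROOF. By Lemma 3.1 and the Chebyshev and Markov inequalities, the following all hold outside an event of the stated probability.

(a) $Z_{r+1}+\dots+Z_{2r}\ge r/2$, so that on $V$ the observed $N$ and $D$ are those of Lemma 3.1.

(b) $|S/r-1|\le\varepsilon/20$ and $D(t)\ge\frac34rp(t)$.

(c) $|N(t)-G(t)D(t)|$, and the variations of $N$ and $D$ on $V$, are each at most $\varepsilon rp(t)/20$.

For $s\in V$ we then have $|N(s)/D(s)-G(t)|\le3\varepsilon/14$, and so $|\Gamma(s)-G(t)|\le\varepsilon/2$. Finally, $G(s)-G(t)\le\varepsilon/2$. □

## 4. Indicator data: testing in heavy traffic

In this section $\mu=\lambda\alpha$. The *heavy-traffic limit with exponent $\theta$* is

$$
\lambda\to\infty,\qquad \mu^{-1}\log n\to\theta,
$$

with $\alpha$ fixed. Call two service-time laws *distinguishable* if the total variation distance between the corresponding laws of the data tends to $1$, and *indistinguishable* if it tends to $0$.

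THEOREM 4.1. *Let $G_0\ne G_1$ have the same mean and finite second moments $v_0,v_1$. Put*

$$
t_*=\inf\{t:G_0(t)\ne G_1(t)\},\qquad\theta_*=G_0^*(t_*).
$$

*For every $\lambda$, the busy-period laws satisfy*

$$
d_{TV}(C_0,C_1)\le\{5+\lambda^2(v_0+v_1)\}\,e^{-\theta_*\mu}. \tag{4.1}
$$

*In the heavy-traffic limit, $G_0$ and $G_1$ are indistinguishable if $\theta<\theta_*$ and distinguishable if $\theta>\theta_*$.*

PROOF. For (4.1), rescale so that $\lambda=1$. Put $w=p_1-p_0$, $p_*=e^{-\theta_*\mu}$ and $\nu_i=\delta-C_i$. By (2.1), $\tilde C_1-\tilde C_0=(s+\tilde\nu_0)(s+\tilde\nu_1)\tilde w$. So, as signed measures,

$$
C_1-C_0=w''+(\nu_0+\nu_1)*w'+\nu_0*\nu_1*w .
$$

The function $w$ vanishes before $t_*$. From $t_*$ onwards, $w'=k_0-k_1$, where each $k_i$ is non-increasing, is bounded by $p_*$, and has integral at most $p_*$. Hence the total variation norm of $w''$ and the $L^1$-norm of $w'$ are each at most $2p_*$.

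Also $|w|\le p_*\{(\alpha-H_0)+(\alpha-H_1)\}$, so $\int|w|\le p_*(v_0+v_1)/2$. Each $\nu_i$ has norm at most $2$, and (4.1) follows. The distance between the laws of the data is at most $n\,d_{TV}(C_0,C_1)$, which tends to $0$ if $\theta<\theta_*$.

If $\theta>\theta_*$, choose $t$ with $G_0(t)\ne G_1(t)$ and $G_i^*(t)<\theta$ for $i=0,1$. Take $r=\lfloor n/2\rfloor$. In the original time unit, Lemma 3.2 gives

$$
P(|\Gamma(t)-G(t)|>\varepsilon)\lesssim\frac{\varepsilon^{-2}+\lambda t}{r}\,e^{\mu G^*(t)}\qquad(\lambda t\le r/2). \tag{4.2}
$$

So $\Gamma(t)$ is consistent under both laws. □

Let $E_1$ be the exponential distribution function with mean one.

THEOREM 4.2. *Let $\alpha=1$ and $\varepsilon,\theta\in(0,1)$. In the heavy-traffic limit, consider testing $G=E_1$ against all laws of mean one with $\|G-E_1\|_\infty\ge\varepsilon$.*

(i) *If $\theta>1-\varepsilon$, there are tests whose size tends to $0$ and whose power tends to $1$ uniformly over the alternatives.*

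(ii) *If $\theta<1-\varepsilon$, some fixed alternative with bounded support is indistinguishable from $E_1$.*

PROOF. (i) Fix $\theta'\in(1-\varepsilon,\theta)$. For an integer $L$, put $\eta=\theta'/L$ and define $t_i$ by $E_1(t_i)=i\eta$, $0\le i\le L$. The point $t_L$ does not depend on $L$, so we may take $L$ so large that

$$
\max(2\eta,\,1-\theta'+\eta)<\varepsilon,\qquad\theta'+2\eta t_L<\theta .
$$

Reject if $|\Gamma(t_i)-i\eta|>\eta/2$ for some $i$. Since $E_1^*=E_1$, the size tends to $0$ by (4.2).

Any alternative has $|G(t_i)-i\eta|>\eta$ for some $i$, since otherwise monotonicity gives $\|G-E_1\|_\infty\le\max(2\eta,1-\theta'+\eta)$. Take the first such $i$. Then $G\ge E_1-2\eta$ on $[0,t_i)$, so $G^*(t_i)\le\theta'+2\eta t_L<\theta$. By (4.2), the power tends to $1$ uniformly.

(ii) Fix $\theta'\in(\theta,1-\varepsilon)$, and let $E_1(t_*)=\theta'$. Let $G$ agree with $E_1$ before $t_*$, and give it masses $(1-\theta')(1-\eta)$ at $t_*$ and $(1-\theta')\eta$ at $t_*+1/\eta$. Its mean is one, and for small $\eta$ it is an alternative. Theorem 4.1 applies with $\theta_*=\theta'$. □

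The next example shows that no lower moment can replace the variance in Theorem 4.1.

PROPOSITION 4.3. *Let $0<\gamma<1$ and $t_*>0$. Let $G$ agree with $E_1$ on $[0,t_*]$, with*

$$
\bar G(t_*+x)=e^{-t_*}(1+x/\gamma)^{-1-\gamma}\qquad(x\ge0).
$$

*Then $G$ has mean one and all moments of order less than $1+\gamma$. It is distinguishable from $E_1$ whenever $\theta>\gamma$, although $\theta_*=1-e^{-t_*}$ may be arbitrarily close to one.*

PROOF. The statements on moments are immediate. Choose $\eta>0$ with $\theta+1-\eta>(1+\eta)(1+\gamma)$. Reject $E_1$ if some busy period exceeds $x=e^{(1+\eta)\mu}$.

Under $E_1$, divide the time after the start of a busy period into windows of length $\mu^2$. Independently for each window, with probability at least $e^{-\mu}$, nobody who arrives in it is present at its end. The queue is then empty, unless an earlier customer has service time exceeding $\mu^2$. Thus

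$$
P(Y_1>x)\le\exp(-e^{-\mu}\lfloor x/\mu^2\rfloor)+(1+\mu x)e^{-\mu^2}=o(1/n).
$$

Under $G$, put $T=e^{(\theta+1-\eta)\mu}$ and fix $t_1$ with $H(t_1)\ge1-\eta/2$. The mean number of busy periods begun by time $T$ is

$$
\lambda\int_0^Tp\le\lambda t_1+\lambda e^{(\theta-\eta/2)\mu}=o(n).
$$

Also $\lambda T\bar G(x)\to\infty$. So, with probability tending to one, one of the first $n$ busy periods contains a service time exceeding $x$. □

## 5. Minimax risk: results

Now $\mu\ge1$ is an upper bound on the load, and $m=ne^{-\mu}$. Define

$$
R(n,\mu)=\inf_{\hat G}\ \sup_{(\lambda,G):\,\lambda\alpha\le\mu}E\|\hat G-G\|_\infty,
$$

the infimum being over all estimators based on $n$ cycles.

THEOREM 5.1. *For all $n\ge1$ and $\mu\ge1$, with $\mathcal R$ as in (1.1),*

$$
\mathcal R(n,\mu)\lesssim R(n,\mu)\lesssim\mathcal R(n,\mu).
$$

*The lower bound holds even if $\lambda$ and $\alpha$ are known, with $\lambda\alpha=\mu$, and $G$ has a smooth density and fifth moment at most an absolute constant times $\alpha^5$.*

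The upper bound uses two estimators, neither of which requires knowledge of $\lambda$.

The first applies to $\Gamma$ the device of taking a median over blocks (Nemirovsky and Yudin (1983)). Let $K$ be the least odd integer not less than $2\log_2m$, and put

$$
r=\lfloor n/(2K)\rfloor,\qquad\varepsilon=A_0(re^{-\mu})^{-1/2}.
$$

Compute $\Gamma$ from each of $K$ disjoint blocks of $2r$ cycles, and let $M(t)$ be the median of the results. With $\tau=\inf\{t:M(t)\ge1-2\varepsilon\}$, set $\hat G^{\rm med}=M$ on $[0,\tau)$ and $\hat G^{\rm med}=1$ on $[\tau,\infty)$.

THEOREM 5.2. *There are absolute constants $A_0$ and $m_0$ such that, if $\lambda\alpha\le\mu$ and $m\ge m_0$,*

$$
E\|\hat G^{\rm med}-G\|_\infty\lesssim\sqrt{(\log m)/m}.
$$

The second is the estimator of Bingham and Pitts (1999), §6, truncated. Let $\hat\lambda=n/\sum Z_i$, and let $\hat C$ be the empirical distribution function of the $Y_i$. Define a locally bounded, right-continuous $\hat k$, and then $\hat p$, by

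$$
(\delta-\hat k)*\{\delta+\hat\lambda(1-\hat C)\}=\delta,\qquad\hat p(t)=1-\int_0^t\hat k .
$$

Their estimator is $1-\hat k/(\hat\lambda\hat p)$. Let $\hat G^{\rm BP}(t)$ be its projection onto $[0,1]$ for $t\le\sqrt n/\hat\lambda$, and $1$ for larger $t$.

THEOREM 5.3. *If $\lambda\alpha\le\mu$ and $n\ge e^{24\mu}$, then*

$$
E\|\hat G^{\rm BP}-G\|_\infty\lesssim\sqrt{\mu/m}.
$$

These two theorems give the upper bound in Theorem 5.1. If $m<m_0$, then $\mathcal R\gtrsim1$ and a constant estimator suffices. If $m\ge m_0$ and $n<e^{24\mu}$, then $\log m\le23\mu$, and we use Theorem 5.2. In the remaining case $\log m\ge\mu$, and we use Theorem 5.3.

## 6. Minimax risk: proofs

### 6.1 *Proof of the lower bound in Theorem 5.1*

Put $\kappa=e^{-\mu}$. We construct a queue with an explicit busy-period law, whose idle probability stays near $\kappa$ on a long interval and is strictly log-convex there. We then hide a bump at one of many places in that interval.

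Let $\ell\ge2$ be an integer with $\ell\kappa\le3/4$, and set

$$
p_0(t)=\kappa+Be^{-t/\ell}+Ae^{-t},\qquad B=\ell^{-4}\kappa e^{\mu/\ell},\quad A=1-\kappa-B .
$$

Then $B\le\ell^{-4}$ and $A>1/2$. A positive sum of exponentials is log-convex, so (2.2) defines a queue with load $\mu$ and $\lambda=A+B/\ell\in[1/2,1]$. Without the middle term one obtains the known queue with exponential busy periods; see Ferreira and Andrade (2012).

LEMMA 6.1. *For some $\beta\in(0,\kappa]$, the law $C_0$ is a mixture of exponential laws with rates at least $\beta$, and its density satisfies $c_0(t)\ge\kappa e^{-\beta t}/10$. On $[\mu,\mu+\ell]$,*

$$
p_0\le3\kappa,\qquad(\log p_0)''\ge\ell^{-6}/25 .
$$

PROOF. The function

$$
\tilde p_0(s)=\frac\kappa s+\frac B{s+1/\ell}+\frac A{s+1}
$$

has two simple zeros, $-\beta\in(-1/\ell,0)$ and $-\beta'\in(-1,-1/\ell)$, with negative derivative at each. By (2.1) and partial fractions,

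$$
\lambda c_0(t)=\frac{e^{-\beta t}}{|\tilde p_0'(-\beta)|}+\frac{e^{-\beta't}}{|\tilde p_0'(-\beta')|}.
$$

We have

$$
\frac\kappa\beta=\frac B{1/\ell-\beta}+\frac A{1-\beta}\ge\frac{1-\kappa}{1-\beta},
$$

so $\beta\le\kappa$. Hence $1/\ell-\beta\ge1/(4\ell)$, and the same equation gives $\kappa/\beta\le4B\ell+1\le3/2$. Therefore

$$
|\tilde p_0'(-\beta)|\le\frac9{4\kappa}+16B\ell^2+2\le\frac{10}\kappa ,
$$

which gives the bound on $c_0$.

On $[\mu,\mu+\ell]$, each term of $p_0$ is at most $\kappa$, and the second is at least $\kappa\ell^{-4}/e$. Now $(\log p_0)''$ is the variance of a variable taking the values $0,1/\ell,1$ with probabilities proportional to the three terms. This variance is at least $\ell^{-2}$ times the product of the first two probabilities, and so at least $\ell^{-6}/(9e)$. □

The next lemma converts a perturbation of $p_0$ into a $\chi^2$-distance between busy-period laws.

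LEMMA 6.2. *Let $p_1=p_0+w$ be the idle probability of a queue with the same $\lambda$. Suppose that $w$ is smooth, is supported in $[\mu,\mu+\ell]$, and satisfies $\int(|w'|+3|w|)\le1/6$. Then $C_1\ll C_0$, and*

$$
\chi^2(C_1,C_0)\lesssim\kappa^{-1}\int\{w^2+(w'')^2\}.
$$

PROOF. Put $\psi=s+\lambda-\lambda\tilde C_0$. By (2.1), for $\operatorname{Re}s>0$,

$$
\lambda(\tilde C_1-\tilde C_0)=\frac{\psi^2\tilde w}{1+\psi\tilde w}=:F .
$$

On the larger half-plane $\operatorname{Re}s>-\beta/2$ we have $|\tilde C_0|\le2$, so $|\psi|\le|s|+3$. Since $\beta(\mu+\ell)\le2$, we have $e^{\beta t/2}\le e$ on the support of $w$. It follows that $|\psi\tilde w|\le e/6<1/2$. Thus $F$ is analytic on this half-plane, and

$$
|F(s)|\le4|s^2\tilde w(s)|+36|\tilde w(s)| .
$$

By Plancherel's theorem, the integrals of $|F|^2$ over vertical lines in the half-plane are $\lesssim\int\{w^2+(w'')^2\}$. By the Paley–Wiener theorem (Rudin (1987), Theorem 19.2), $F$ is the Laplace transform of a function $f$ with

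$$
\int f(t)^2e^{\beta t}\,dt\lesssim\int\{w^2+(w'')^2\}.
$$

So $C_1-C_0$ has density $f/\lambda$, and $\chi^2(C_1,C_0)=\lambda^{-2}\int f^2/c_0$. Now use Lemma 6.1. □

To complete the proof, take

$$
\ell=\max\{2,\lfloor\min(e^{\mu/2},m^{1/14})\rfloor\},\qquad\varepsilon=c\min\{\ell^{-6},\sqrt{(\log\ell)/m}\},
$$

where $c\le1/25$ is a small absolute constant. Then $\ell\kappa\le3/4$ and $\log\ell\gtrsim\min\{\mu,\log(2+m)\}$. If $\ell\ge3$, then $m\ge\ell^{14}$, so the second term in the definition of $\varepsilon$ is the smaller. In all cases, therefore, $\varepsilon\gtrsim c\,\mathcal R(n,\mu)$.

Fix a non-zero smooth function $\phi$, supported in $[0,1]$, with $|\phi|,|\phi'|,|\phi''|\le1$. For $1\le j\le\ell$ let

$$
p_j(t)=p_0(t)\exp\{\varepsilon\phi(t-\mu-j+1)\}.
$$

By Lemma 6.1, $p_j$ is log-convex. It defines a queue with the same $\lambda$ and the same load, and

$$
G_j(t)-G_0(t)=\varepsilon\lambda^{-1}\phi'(t-\mu-j+1).
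$$

Hence $\|G_i-G_j\|_\infty\ge\varepsilon\|\phi'\|_\infty$ for $0\le i<j\le\ell$.

The difference $p_j-p_0$ is supported in a unit interval. Since $|p_0'|,|p_0''|\le p_0\le3\kappa$ there, this difference and its first two derivatives are $\lesssim\varepsilon\kappa$ in modulus. So Lemma 6.2 applies for small $c$. The idle periods have the same law under every hypothesis, and thus the laws $P_j$ of the data satisfy

$$
\mathrm{KL}(P_j,P_0)\le n\chi^2(C_j,C_0)\lesssim n\kappa\varepsilon^2\le c^2\log\ell .
$$

Choose $c$ so that the left side is at most $(\log\ell)/16$.

We now use Theorem 2.5 of Tsybakov (2009). If $\ell+1\ge3$ hypotheses are mutually $2s$-separated and satisfy this divergence bound, then every estimator has error at least $s$, under one of them, with probability at least

$$
\frac{\sqrt\ell}{1+\sqrt\ell}\left(\frac78-\frac1{\sqrt{8\log\ell}}\right)\ge\frac14 .
$$

Thus $R(n,\mu)\gtrsim\varepsilon\gtrsim\mathcal R(n,\mu)$.

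Finally, the $G_j$ have smooth densities, and (2.2) gives $\bar G_j(\mu+x)\lesssim e^{-x}+\ell^{-5}e^{-x/\ell}$ for $x\ge0$. So their fifth moments are $\lesssim\mu^5\le\alpha^5$. A change of time unit gives any prescribed $\lambda$. □

### 6.2 *Proof of Theorem 5.2*

Take $\lambda=1$ and $A_0\ge2$. For $m_0$ large, depending on $A_0$, we have $K\ge5$,

$$
1\le m/(4K)\le re^{-\mu}\le m,\qquad\varepsilon\le1/4 .
$$

Let $t_\varepsilon=\inf\{t:G(t)\ge1-\varepsilon\}$ and $\rho(t)=e^{-\mu}/p(t)\le1$. On $[0,t_\varepsilon)$ we have $\bar G>\varepsilon$. Consequently

$$
t_\varepsilon\le\mu/\varepsilon\le r/2,\qquad\int_0^{t_\varepsilon}p\le1/\varepsilon,
$$

and $\log\rho$ increases at rate at least $\varepsilon$ on that interval.

Let $V\subset[0,t_\varepsilon]$ be as in Lemma 3.2, with left end $t$ and $h\le\varepsilon\rho(t)/A_0^2$. A single block has $\sup_V|\Gamma-G|>\varepsilon$ with probability $\lesssim\rho(t)/A_0^2$. Fix $A_0$ so that this probability is at most $\rho(t)/16$. If the median errs by more than $\varepsilon$ somewhere on $V$, then so do at least half of the blocks. Therefore

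$$
P\Big(\sup_V|M-G|>\varepsilon\Big)\le2^K\{\rho(t)/16\}^{K/2}\le2^{-K}\rho(t)^2 .
$$

For $i\ge0$, the set $\{t<t_\varepsilon:e^{-i-1}\le\rho(t)<e^{-i}\}$ is empty or a half-open interval of length at most $1/\varepsilon$. Cut it each time $t+G(t)$ has increased by at least $\varepsilon e^{-i-1}/A_0^2$ since the previous cut. This gives $\lesssim e^i\varepsilon^{-2}$ admissible intervals $V$. Summing over these and over the single point $t_\varepsilon$,

$$
P\Big(\sup_{[0,t_\varepsilon]}|M-G|>\varepsilon\Big)\lesssim2^{-K}\varepsilon^{-2}\sum_{i\ge0}e^{-i}\lesssim1/m .
$$

Outside this event, $M(t_\varepsilon)\ge1-2\varepsilon$, so $\tau\le t_\varepsilon$. By right-continuity $G(\tau)\ge1-3\varepsilon$, and hence $\|\hat G^{\rm med}-G\|_\infty\le3\varepsilon$. The error never exceeds one, and $\varepsilon\lesssim\sqrt{(\log m)/m}$. □

### 6.3 *Proof of Theorem 5.3*

Take $\lambda=1$. We first bound the main linear term of the error. For $0\le x\le t$ put

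$$
\varphi_t(x)=p(x)-(k*p)(x)+\bar G(t)(p*p)(x),
$$

and let $\varphi_t(x)=0$ for $x<0$.

LEMMA 6.3. *Under the conditions of Theorem 5.3,*

$$
E\sup_{t\ge0}\frac1{p(t)}\left|\int\varphi_t(t-y)\,(\hat C-C)(dy)\right|\lesssim\sqrt{\frac{\mu e^\mu}n}.
$$

PROOF. We have

$$
\varphi_t(x)=p(x)-\int_0^x\{\bar G(v)-\bar G(t)\}p(v)p(x-v)\,dv .
$$

By Lemma 2.1(i), the integral lies between $0$ and $H(x)p(x)$. So

$$
|\varphi_t(x)|\le p(x)\max\{1,H(x)\}\le\sqrt{p(x)},
$$

and Lemma 2.1(iii) gives $E\varphi_t(t-Y_1)^2\le p(t)$. Hence the functions

$$
f_t(y)=\{\varphi_t(t-y)-\varphi_t(t)\}/\sqrt{p(t)}
$$

have $L^2(C)$-norm at most $2$ and supremum norm at most $2e^{\mu/2}$. We bound the number $N_{[\,]}(\eta)$ of $L^2(C)$-brackets of size $\eta\le3$ needed to cover them.

Since $k*k(x)\le2k(x/2)$ and $|(p*p)'|=|p-k*p|\le1$,

$$
|\varphi_t'(x)|\le2k(x)+2k(x/2)+\bar G(t).
$$

This is at most $5$, and at most $13\mu/t$ for $t/2\le x\le t$. So for $t\ge U$,

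$$
|f_t(y)|\le13\mu e^{\mu/2}\min(1,y/U).
$$

As $EY_1\le e^\mu$, all these functions lie in one bracket of size $\lesssim\mu e^\mu U^{-1/2}$.

Cut $[0,U)$ into at most $1+(U+2)/h$ intervals $[t,t')$, on each of which $x+G(x)+C(x)$ increases by at most $h$. For $s\in[t,t')$ and $y\notin(t,t')$, the derivative bound and $p*p\le U$ give

$$
|f_s(y)-f_t(y)|\lesssim e^{\mu/2}(1+U)h .
$$

The remaining $y$ have $C$-measure at most $h$. Each interval thus needs one bracket, of size $\lesssim e^{\mu/2}\{(1+U)h+\sqrt h\}$. Taking $U$ and $1/h$ to be suitable fixed powers of $3e^\mu/\eta$, we obtain

$$
\log N_{[\,]}(\eta)\lesssim\mu+\log(3/\eta),\qquad\mathcal J:=\int_0^3\sqrt{1+\log N_{[\,]}(\eta)}\,d\eta\lesssim\sqrt\mu .
$$

For a class with $L^2$-norms less than $3$ and supremum norms at most $M_0$, Lemma 3.4.2 of van der Vaart and Wellner (1996) states that

$$
E\sup_t\sqrt n\left|\int f_t\,d(\hat C-C)\right|\lesssim\mathcal J\,(1+\mathcal JM_0/\sqrt n).
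$$

Here the right side is $\lesssim\sqrt\mu$. Constants integrate to zero against $\hat C-C$, and $p^{-1/2}\le e^{\mu/2}$, so the lemma follows. □

Now put $T=2\sqrt n$, and let $\|\cdot\|_1$ and $\|\cdot\|_T$ be the $L^1$ and supremum norms on $[0,T]$. Write

$$
\Delta=\hat\lambda(1-\hat C)-\bar C,\qquad\Omega_0=\{|\hat\lambda-1|\le1/2,\ \|\Delta\|_1\le e^{-2\mu}/16\}.
$$

*The exceptional event.* We have $E|\hat\lambda-1|^4\lesssim n^{-2}$. The binomial fourth moment gives

$$
\{E|\hat C(t)-C(t)|^4\}^{1/4}\lesssim\sqrt{\bar C(t)/n}+1/n .
$$

Since $\int\bar C\le e^\mu$, the Minkowski and Cauchy–Schwarz inequalities yield

$$
\{E\|\hat C-C\|_1^4\}^{1/4}\lesssim\sqrt{Te^\mu/n}+T/n\lesssim e^\mu n^{-1/4}.
$$

Also $\|\Delta\|_1\le\hat\lambda\|\hat C-C\|_1+e^\mu|\hat\lambda-1|$. By Markov's inequality,

$$
P(\Omega_0^c)\lesssim e^{12\mu}/n\le n^{-1/2}.
$$

The error never exceeds one, so it remains to work on $\Omega_0$. There the truncation point lies in $[T/3,T]$, and beyond it the error is at most $\bar G(T/3)\lesssim\mu/\sqrt n$.

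*Linearisation.* Put $b=\delta-k$, which has norm at most $2$, and $d=\hat k-k$. By Lemma 2.1(iii) and the definition of $\hat k$,

$$
d=b*(\delta-\hat k)*\Delta=b*b*\Delta-d*b*\Delta .
$$

On $\Omega_0$ we have $\|b*\Delta\|_1\le1/2$. Hence $\|d\|_T\le8\|\Delta\|_T$, $\|d\|_1\le8\|\Delta\|_1$, and

$$
\|d-b*b*\Delta\|_T\le16\|\Delta\|_1\|\Delta\|_T\le e^{-2\mu}\|\Delta\|_T .
$$

In particular, $\hat p\ge p-\|d\|_1\ge p/2$ on $[0,T]$. Define

$$
(\mathcal Lf)(t)=\frac1{p(t)}\Big\{f(t)+\bar G(t)\int_0^tf\Big\}.
$$

By Lemma 2.1, $\|\mathcal Lf\|_T\le(1+\mu)e^\mu\|f\|_T\le e^{2\mu}\|f\|_T$. Since $\hat k/\hat p-\bar G=(p/\hat p)\,\mathcal Ld$, we obtain on $\Omega_0$

$$
\|\hat k/(\hat\lambda\hat p)-\bar G\|_T\lesssim\|\mathcal L(b*b*\Delta)\|_T+\|\Delta\|_T+|\hat\lambda-1| .
$$

The last two terms have mean $\lesssim n^{-1/2}$, since $E\|\hat C-C\|_\infty\lesssim n^{-1/2}$ by the Dvoretzky–Kiefer–Wolfowitz inequality.

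*The linear term.* Split

$$
\Delta=(C-\hat C)+(\hat\lambda-1)\bar C+(\hat\lambda-1)(C-\hat C).
$$

The third part contributes $\lesssim e^{2\mu}/n\le n^{-1/2}$ in mean.

For the second part, $b*b*\bar C=k-k*k$, and

$$
\mathcal L(k-k*k)=\{k-k*k+\bar G\cdot(p*k)\}/p .
$$

As $k*k\le p*k\le\mu p$, this part contributes $\lesssim\mu/\sqrt n$ in mean.

For the first part, $b*b*1_{[0,\infty)}=p-k*p$, whose indefinite integral is $p*p$. Therefore

$$
\mathcal L\{b*b*(C-\hat C)\}(t)=-\frac1{p(t)}\int\varphi_t(t-y)\,(\hat C-C)(dy),
$$

and Lemma 6.3 applies. Every contribution is $\lesssim\sqrt{\mu e^\mu/n}=\sqrt{\mu/m}$. This proves Theorem 5.3, and with it Theorem 5.1. □

## 7. Concluding notes

*Note 1.* At load $\mu$ a cycle contains $e^\mu$ customers on average. By Theorem 5.1, a small fixed error requires in the worst case of order $e^\mu$ cycles, and so of order $e^{2\mu}$ customers. With count data, by contrast, the pointwise risk bound of Goldenshluger (2016), Theorem 1, for locally smooth $G$ with finite variance, does not deteriorate as $\lambda$ grows.

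*Note 2.* Bingham and Pitts (1999), §8, Note 2, point to the differentiation needed to pass from $G^*$ to $G$ as a source of difficulty. The exponential loss is already present for $G^*$. The law in the proof of Theorem 4.2(ii) has $\|G^*-E_1\|_\infty\to1-\theta'$ as $\eta\to0$, yet for each $\eta$ it is indistinguishable from $E_1$.

*Note 3.* We have not optimised the constants, or the exponent $24$ in Theorem 5.3. The estimator $\hat G^{\rm med}$ uses the bound $\mu$ on the load, while $\hat G^{\rm BP}$ does not. The boundary cases $\theta=\theta_*$ and $\theta=1-\varepsilon$ of Section 4 are not treated.

## References

Asanjarani, A., Nazarathy, Y. and Taylor, P. (2021). A survey of parameter and state estimation in queues, *Queueing Systems*, **97**, 39–80.

Bingham, N. H. and Pitts, S. M. (1999). Non-parametric estimation for the $M/G/\infty$ queue, *Ann. Inst. Statist. Math.*, **51**, 71–97.

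Ferreira, M. A. M. and Andrade, M. (2012). Busy period and busy cycle distributions and parameters for a particular $M/G/\infty$ queue system, *American Journal of Mathematics and Statistics*, **2**(2), 10–15.

Goldenshluger, A. (2016). Nonparametric estimation of the service time distribution in the $M/G/\infty$ queue, *Adv. in Appl. Probab.*, **48**, 1117–1138.

Goldenshluger, A. (2018). The $M/G/\infty$ estimation problem revisited, *Bernoulli*, **24**, 2531–2568.

Hall, P. (1985). Heavy traffic approximations for busy period in an $M/G/\infty$ queue, *Stochastic Process. Appl.*, **19**, 259–269.

Hall, P. (1988). *Introduction to the Theory of Coverage Processes*, Wiley, New York.

Hall, P. and Park, J. (2004). Nonparametric inference about service time distribution from indirect measurements, *J. Roy. Statist. Soc. Ser. B*, **66**, 861–875.

Kingman, J. F. C. (1972). *Regenerative Phenomena*, Wiley, London.

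Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*, Cambridge University Press, Cambridge.

Nemirovsky, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York.

Rudin, W. (1987). *Real and Complex Analysis*, 3rd ed., McGraw-Hill, New York.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*, Springer, New York.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*, Springer, New York.
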